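# The Crowd Cost of Every Query over Values and a Fixed Number of Types

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model of Davidson, Khanna, Milo and Roy, each of $n$ data elements has a hidden type and a hidden value, and a crowd compares types and values with independent errors. They bounded the number of questions needed for max, top-k and group-by. We determine this number for *every* query on the sequence of types in value order, up to a constant factor, when the number of types and the error rate are fixed.

For a non-trivial query and failure probability $\delta\le 1/3$, the cost is $\Theta(n\log(\rho/\delta))$, where $\rho$ is the least number of per-group max and min operations, over ranges of values, that evaluate the query. We give an equivalent formula in terms of the sensitivity of the query to changes of one element. A single procedure with one size parameter is optimal for all queries.

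For queries with a crowd-evaluated filter, we prove bounds that hold under both constant and variable errors on value questions. With a fixed set of types and noisy type questions, a Boolean query of this kind has linear cost if and only if it is expressible in two-variable first-order logic. The proofs rest on a sensitivity theorem for deletions in words.

## 1. INTRODUCTION

Suppose that a museum owns a large collection of undated pottery from a few workshops. Volunteers can judge whether a piece is genuine, whether two pieces come from the same workshop, and which of two pieces is later. They make mistakes, and every judgment has a price. The curator starts with the following query:

```
SELECT latest(piece)
FROM collection
WHERE genuine(piece)
GROUP BY workshop(piece)
```

Other queries soon follow. Were the workshops active in disjoint periods? Did a given workshop make two consecutive pieces? Who made the median piece? Sorting and classifying the whole collection answers all of them with $O(n\log n)$ questions. Which queries can be answered more cheaply, and how?

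Davidson, Khanna, Milo and Roy [4] formalized this setting using *type* and *value* questions, and designed algorithms for max, top-k and clustering. A database system, however, must handle whatever query it is given. Composing the algorithms for individual operators can be wasteful. With few workshops, exact grouping costs $\Theta(n\log n)$ questions, while the query above costs only $\Theta(n)$.

In this paper we solve the general problem for a fixed number of types. The query above turns out to contain the only operator needed. Every query has an asymptotically optimal plan that does nothing but ask for the highest element of a group below a known element, or the lowest element of a group above one.

**Contributions.** In this summary the number of types $J$ and the error rate are constants, and $\delta\le1/3$.

- In the constant error model, every non-trivial query $F$ has cost
$$\Theta\Big(n\log\frac{\rho(F)}{\delta}\Big)=\Theta\Big(n\log\frac1\delta+\max_D\sum_x\log\big(1+s(D,x)\big)\Big).$$
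Here $\rho(F)$ is the length of the shortest plan of the above kind. The quantity $s(D,x)$ counts the elements of database $D$ that change the answer when turned into a copy of $x$ (Theorem 1). As a consequence, all queries of cost at most $tn$, for $t\geq 1$, can be answered *simultaneously* at cost $O(tn)$, with constant failure probability.

- Suppose that a function on words never has more than $s$ letters whose individual deletion changes its value. We show that it is determined by a *skeleton* of the word, of size polynomial in $s$. The skeleton depends on the function only through $s$ (Theorem 2 and Section 5.2).

- For a query with a crowd-evaluated filter, let $\sigma_m$ be its sensitivity to deletions on inputs with at most $m$ accepted elements. If $\sigma_{\lfloor n/2\rfloor}\ge1$, the cost lies between $\Omega(n\log(\sigma_{\lfloor n/2\rfloor}/\delta))$ and $O(n\log(\sigma_n/\delta))$. This holds in both error models of [4], and even when only the type questions are noisy (Theorem 3).

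- In the same models, a Boolean query with a filter has cost $O(n)$ exactly when it is definable in two-variable first-order logic. No regularity assumption is needed. Every other *regular* query with a filter has cost $\Theta(n\log n)$ (Theorem 4).

We count questions and not computation, and queries must be answered on all databases, without a promise. When $J$ grows, our upper bounds lose an additional factor $O(J^3)$. Some dependence on $J$ is necessary, since clustering needs $\Omega(nJ)$ questions [4].

**Outline of paper.** Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 states the main theorem and proves its upper and lower bounds. Section 5 shows that these bounds match. Section 6 treats filters, and Section 7 concludes.

## 2. RELATED WORK

The closest work is [4], whose data model and error models we use. It finds the maximum with $n+o(n)$ questions under suitable variable errors and clusters with $O(nJ\log(n/\delta))$ questions. It obtains the top elements of each group by combining clustering with selection. Its starting point is the work of Feige, Raghavan, Peleg and Upfal [6], who gave tight bounds for noisy max, selection, sorting, threshold and parity. Later papers treat further individual problems, such as skylines [7] and the leading constant for sorting [10].

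General results have mostly concerned Boolean functions of noisy bits. Reischuk and Schmeltz [16] give a sensitivity lower bound for non-adaptive algorithms, and Kenyon and King [14] give an upper bound for formulas in $k$-DNF. Gu, Li and Xu [8] point to the characterization of general functions as a goal. They prove an $\Omega(n\log n)$ bound for functions of linear total influence, and study general lower bounds further in [9]. Our characterization is for adaptive algorithms and for queries that ignore the names of the elements. This class contains the symmetric Boolean functions, selection and sorting. We know of no earlier characterization for it.

Our plans are adaptive versions of the *turtle programs*, or *rankers*, of [18, 20]. These describe the languages of two-variable logic, which correspond to the monoid variety DA [17, 19, 5]. Our skeleton is a recursive, two-sided form of Hébrard's arch factorization [11]. The fact that DA languages ignore letters lying between many arches belongs to this theory. What we add is that low sensitivity alone forces this behavior, with polynomial bounds. The statement is analogous to Huang's theorem [12], but the proof is unrelated.

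Regular languages have been classified in other models, including quantum queries [1] and out-of-order streams [2]. In those models the positions of the letters are known. Tuples whose deletion changes an answer are known in databases as counterfactual causes [15].

## 3. PRELIMINARIES

There are $n\ge2$ elements and a set $\Sigma$ of $J$ types. A *database* $D$ gives each element a *profile*, consisting of a type and a real value. The values are distinct. Listing the types in decreasing order of value gives the *word* of $D$.

**Queries.** A *query* $F$ assigns a label to every position of every word in $\Sigma^n$. Its answer $F(D)$ gives each element the label of its position. For top-k the label says whether the element is returned, for clustering it is the type, and for sorting it is the rank. For a Boolean or aggregate query, all positions carry the result. A query is *trivial* if $F(D)$ does not depend on $D$.

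**Questions for the crowd.** A value question asks which of two elements is higher. A type question asks whether two elements have the same type. Since our queries may name types, we also allow asking whether an element has a given type, that is, comparing it with a labelled example. Section 4.1 explains why such examples are unnecessary for queries that do not name types.

**Error model.** Fix $p\in(0,1/2)$ and put $\lambda=(1-p)/p$. In the *constant error model*, answers are wrong independently, each with probability at most $p$. The *variable error model* of [4] keeps this rule for type questions. For value questions it imposes a smaller upper bound on the error as the distance in rank grows.

For $0<\delta\le1/3$, the *cost* $Q_\delta(F)$ is the least worst-case expected number of questions of a randomized algorithm that is correct with probability at least $1-\delta$ on every database. Logarithms have base 2. Hidden constants depend only on $p$, unless we say that $J$ is fixed.

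**Plans.** A *call* specifies a type $a$ and an element $x$ returned earlier, or one of the sentinels $\pm\infty$. It asks for the highest element of type $a$ below $x$, or the lowest element of type $a$ above $x$. It returns that element and its place among the elements returned so far, or reports that there is none.

A *plan* is a deterministic, adaptive procedure that makes error-free calls. It outputs a label for each returned element, and one common label for all other elements. Let $\rho(F)$ be the least worst-case number of calls of a plan for $F$. Listing all elements shows that $\rho(F)\le n+J$.

**Sensitivity.** For $y\ne x$, obtain $D^+_{y\to x}$ from $D$ by giving $y$ the type of $x$ and a value immediately above that of $x$. Define $D^-_{y\to x}$ in the same way with a value immediately below. Let $s(D,x)$ be the number of $y\neq x$ for which at least one of these two databases has an answer different from $F(D)$. Put
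$$S(F)=\max_D\sum_x\log\big(1+s(D,x)\big).$$
For example, top-k with $k\le n/2$ has $s(D,x)=k$ for every $x$ outside the top $k$. Hence $S(F)=\Theta(n\log(k+1))$.

We use the following subroutines.

**Fact 3.1** ([6]). *In the constant error model, the following tasks can be performed with failure probability at most $\eta\le1/3$ and the stated worst-case numbers of comparisons:*

- *finding the maximum of $m$ elements, with $O(m\log(1/\eta))$;*
- *locating an element in a sorted list of length $m$, with $O(\log(m/\eta))$;*
- *sorting $m$ elements, with $O(m\log(m/\eta))$.*

## 4. GENERAL QUERIES

**Theorem 1.** *Let $J$ be fixed. For every non-trivial query $F$ and every $\delta\le1/3$, the cost in the constant error model is*
$$Q_\delta(F)=\Theta\Big(n\log\frac{\rho(F)}\delta\Big)=\Theta\Big(S(F)+n\log\frac1\delta\Big).$$
*The constants depend only on $J$ and $p$. The lower bounds hold even when every answer is wrong with probability exactly $p$.*

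The theorem follows from three propositions, in which $J$ is arbitrary.

**Proposition 4.1.** *A plan with at most $R$ calls, where $1\le R\le n+J$, can be executed with failure probability at most $\delta$ using $O(Jn\log(JR/\delta))$ questions in the worst case.*

**Proposition 4.2.** *Every non-trivial query needs $\Omega(S(F)+n\log(1/\delta))$ questions, even when the error probability is exactly $p$.*

**Proposition 4.3.** *Every non-trivial query satisfies $\log\rho(F)=O\big(J^2(1+S(F)/n)\big)$.*

We prove the first two here, and the third in Section 5.

### 4.1 Proof of Upper Bound

Executing each call separately would multiply the cost by $R$. We share the work among the calls, in the spirit of deferred data structures [13].

A *restricted max* finds the highest element of a list that has a given type and lies between two given elements, or reports that none exists. Order the list first by eligibility and then by value. A comparison in this order can be simulated with $O(1)$ questions and error at most $p$. Apply Fact 3.1, and test the winner for eligibility by majority vote. On $m$ elements this takes $O(m\log(1/\eta))$ questions and fails with probability at most $\eta$. Restricted min is symmetric.

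**Our Algorithm.** Put $B=\lceil R\ln(4R/\delta)\rceil$ and $\eta=\delta/(CJB)$, for a large constant $C$. Every subroutine is run with failure probability $\eta$.

**Algorithm 1** Executing a plan with the crowd.

1. Choose $\min(B,n)$ distinct random *pivots*. Sort them, and find their types by majority votes. They divide the other elements into *buckets*.
2. Locate each other element among the pivots, and put it in the *list* of the reported bucket.
3. For each bucket and type, run restricted max and min on the list of the bucket. Store the extreme elements that have this type and lie in this bucket.
4. To find the highest element of type $a$ below $x$, proceed as follows. Upward calls are symmetric.
   - If $x$ lies in a bucket, run restricted max on its list, over elements of type $a$ in that bucket and below $x$. Abort instead if the list has more than $5n/R$ elements.
   - If this finds nothing, or $x$ is a pivot or sentinel, return the highest pivot or stored maximum of type $a$ below $x$, if there is one. This needs no questions.
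   - Locate the result among the elements returned earlier.

**Analysis.** If $n\le B$, all buckets are empty. Otherwise divide the ranks into blocks of length $\lceil n/R\rceil$. There are at most $R$ full blocks, and each avoids the pivots with probability at most $\exp(-B/R)$. So, except with probability $\delta/4$, every bucket has at most $4n/R$ elements.

Fix the pivots and suppose that Step 1 succeeds. By Markov's inequality, Step 2 misplaces more than $n/R$ elements with probability at most $\eta R$. Outside these events the algorithm does not abort.

Call an element *relevant* if it is a true extreme of its type in its bucket, or is returned in the error-free run of the plan. These $O(JB)$ elements do not depend on the noise. If they are all placed correctly, and the $O(JB)$ subroutines of Steps 1, 3 and 4 succeed, then every call is answered correctly. Indeed, other misplaced elements are ineligible in the lists that hold them. The total failure probability is at most $\delta/4+O(JB\eta)\le\delta$.

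Steps 1–3 use $O(Jn\log(1/\eta))$ questions. Step 4 uses $O((n/R+1)\log(1/\eta))$ questions per call. Since $\log(1/\eta)=O(\log(JR/\delta))$, Proposition 4.1 follows. □

If $J$ is fixed and $F$ is invariant under renaming types, labelled examples are unnecessary. A restricted max, with eligibility defined as differing in type from all examples found so far, produces a new example. Thus $O(n\log(1/\delta))$ questions find an example of every type present.

### 4.2 Proof of Lower Bound

We may assume that an algorithm first renames the elements uniformly at random. We show that it then asks $\Omega(\log s(D,x))-O(1)$ questions about each element $x$ in expectation. To notice that one of many elements has become a copy of $x$, it must ask many questions about the copy. By symmetry, it is just as likely to ask them about $x$ first.

We state the argument in a form that also serves Section 6. Consider a randomized procedure that runs in steps and stops with probability 1. Each step *touches* at most two elements and receives a response from an environment. Let $T(x)$ be the number of steps touching $x$. We identify an environment with the law of the run.

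Call $P'$ a *$(y,t)$-variant* of $P$ if the following holds, conditionally on the history, for every step after which $y$ has been touched at most $t$ times.

- If the step does not touch $y$, its response has the same law under $P'$ and $P$.
- If it touches $y$, each response is at most $\lambda$ times as likely under $P'$ as under $P$.

With error probability exactly $p$, changing the profile of $y$ gives a $(y,t)$-variant for every $t$.

**Lemma 4.1.** *Let $y_1,\dots,y_k$ be distinct, and let $P_j$ be a $(y_j,t)$-variant of $P$. For every event $E$,*
$$\frac1k\sum_jP_j[E\text{ and }T(y_j)\le t]\le P[E]+\sqrt{2\lambda^t/k}.$$

*Proof.* Let $L_j$ be the product of the likelihood ratios of $P_j$ to $P$ over the first $t$ steps that touch $y_j$, or over all such steps if there are fewer. Under $P$, its partial products form a martingale with mean 1 and values in $[0,\lambda^t]$. So $\operatorname{Var}L_j\le\lambda^t$.

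Each step changes at most two of these martingales. Writing $\Delta L_j$ for an increment, and using the orthogonality of increments at different steps, we get
$$\operatorname{Var}\sum_jL_j=\mathbb E\sum_{\text{steps}}\Big(\sum_j\Delta L_j\Big)^2\le2\sum_j\mathbb E\sum_{\text{steps}}(\Delta L_j)^2\le2k\lambda^t.$$

On runs with $T(y_j)\le t$, the variable $L_j$ is the full likelihood ratio. The left side of the lemma is therefore at most
$$\mathbb E_P\Big[\mathbf 1_E\cdot\frac1k\sum_jL_j\Big]\le P[E]+\mathbb E_P\Big|\frac1k\sum_jL_j-1\Big|.$$
The Cauchy–Schwarz inequality completes the proof. □

**Lemma 4.2.** *Let $x,y_1,\dots,y_k$ be distinct, with $t\ge1$ and $k\ge450\lambda^t$. Let $P_j$ and $P'_j$ be $(y_j,t)$-variants of $P$. Suppose that exchanging the names $x$ and $y_j$ turns the law of the sequence of steps under $P_j$ into its law under $P'_j$. If some event $E$ has $P[E]\le1/3$ and $P_j[E]\ge2/3$ for all $j$, then $P[T(x)\ge t]\ge1/15$.*

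*Proof.* Put $\pi=P[T(x)\ge t]$. The error term in Lemma 4.1 is at most $1/15$.

Let $E_j$ be the event that $x$ is touched a $t$-th time, and that after this step $y_j$ has been touched at most $t$ times. Apply Lemma 4.1 to the procedure stopped at the $t$-th touch of $x$. It shows that the averages over $j$ of $P_j[E_j]$ and of $P'_j[E_j]$ are each at most $\pi+1/15$.

If $T(y_j)>t$, then either $E_j$ occurs, or the same event occurs with $x$ and $y_j$ exchanged. Hence $P_j[T(y_j)>t]\le P_j[E_j]+P'_j[E_j]$. Applying Lemma 4.1 to $E$ now gives
$$\frac23\le\frac1k\sum_jP_j[E]\le\frac13+\frac1{15}+2\Big(\pi+\frac1{15}\Big).$$
Thus $\pi\ge1/15$. □

The next lemma, proved in the appendix, accounts for $\delta$.

**Lemma 4.3.** *Every non-trivial query needs $\Omega(n\log(1/\delta))$ questions when the error probability is exactly $p$.*

*Proof of Proposition 4.2.* Fix $D$ and $x$. For one of the two signs, say $+$, there are $k\ge s(D,x)/2$ elements $y_j$ with $F(D^+_{y_j\to x})\ne F(D)$. Let $P$, $P_j$ and $P'_j$ correspond to $D$, $D^+_{y_j\to x}$ and $D^-_{y_j\to x}$. Let $E$ be the event that the output differs from $F(D)$.

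The random renaming gives the symmetry required by Lemma 4.2. So $\mathbb E_D T(x)\ge t/15$ whenever $900\lambda^t\le s(D,x)$. Consequently
$$\mathbb E_D T(x)\ge c_1\log(1+s(D,x))-c_2$$
for positive constants $c_1,c_2$. Summing over $x$ and maximizing over $D$ gives $2Q_\delta(F)\ge c_1S(F)-c_2n$. Lemma 4.3 absorbs the last term. □

## 5. FROM SENSITIVITY TO PLANS

We first prove a theorem about deletions in words of varying length. We then define the skeleton, and transfer the theorem to queries of fixed length $n$.

### 5.1 A Sensitivity Theorem for Deletions

A *labelling* on $\Sigma^{\le N}$ gives each word of length at most $N$ a *header*, a *default label*, and a label for each position. A position is *harmless* if it has the default label, and deleting it preserves the header, the default label and the labels of all other positions. Otherwise it is *harmful*.

A labelling is *$s$-stable* if every word has at most $s$ harmful positions. In particular, a plain function is $s$-stable if at most $s$ single deletions from any word change its value.

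A position $x$ is *$K$-deep* if the word has a factor $\mu x\nu$ over some alphabet $A\subseteq\Sigma$, where each of $\mu$ and $\nu$ is a concatenation of $K$ words that each contain every letter of $A$.

For an integer $s\ge1$, put
$$M=(4s)^J,\quad K=3(2s+1)M,\quad \ell=(s+1)(2KJ+2s+1),\quad N_0=7sJ^2\ell^2.\tag{1}$$
All four numbers are $(2s)^{O(J)}$.

**Theorem 2.** *If a labelling is $s$-stable on $\Sigma^{\le N}$ and $N\ge N_0$, then every $K$-deep position is harmless.*

The proof uses two lemmas. The first says that a stable function cannot count long repetitions. It relies on the fact, familiar from trace reconstruction [3], that random deletions hide the exact length of a long run.

**Lemma 5.1.** *Let $\Psi$ be an $s$-stable function on $\Sigma^{\le N}$, and let $z$ be a word with $1\le|z|\le J$. If $m\ge M$ and $|\alpha z^{m+1}\beta|\le N$, then $\Psi(\alpha z^m\beta)=\Psi(\alpha z^{m+1}\beta)$.*

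*Proof.* *Thin* a word by deleting each letter independently with probability $\theta=1/(4s)$. This can be done by giving the letters exponential clocks of rate 1 and waiting for time $-\ln(1-\theta)$. The value of $\Psi$ changes at rate at most $s$. Thinning therefore preserves it with probability at least $(1-\theta)^s\ge3/4$.

Each copy of $z$ vanishes entirely with probability $q=\theta^{|z|}\ge1/M$. Given the number $r$ of copies that do not vanish, the two thinned words have the same law. The probabilities of a given $r$ for $m$ and for $m+1$ copies have ratio $(m+1-r)/((m+1)q)$. So, with $Y\sim\mathrm{Bin}(m+1,q)$, the total variation distance between the thinned words is at most
$$\frac12\,\mathbb E\Big|\frac Y{\mathbb EY}-1\Big|\le\frac1{2\sqrt{(m+1)q}}<\frac12.$$
If the two values of $\Psi$ differed, this distance would be at least $3/4-1/4=1/2$. □

The second lemma says that a long repetition absorbs any short word over its alphabet.

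**Lemma 5.2.** *Let $z$ list each letter of a nonempty alphabet $A$ once, and put $e=z^M$. Let $\Psi$ be $s$-stable on words of length at most $6sJ^2\ell^2$. If $y\in A^*$, $|y|\le\ell$ and $|\alpha\beta|\le\ell$, then*
$$\Psi(\alpha\,e\,y\,e\,\beta)=\Psi(\alpha\,e\,\beta).$$
*In particular, the left side does not depend on $y$.*

*Proof.* The word $y$ is a subsequence of $z^{|y|}$. Choose words $z^{|y|}=y_0,y_1,\dots,y_r=y$, each obtained from the previous one by a single deletion. Then $r\le J\ell$, and $|y_ie|\le b$ for $b=2J\ell$. We prove by induction on $i$ that
$$\Psi(\alpha ey_ie\beta)=\Psi(\alpha e\beta)\quad\text{whenever }|\alpha\beta|\le\ell+(r-i)sb.\tag{2}$$
Every word used has length at most $2\ell+(rs+1)b\le6sJ^2\ell^2$.

For $i=0$, apply Lemma 5.1 repeatedly. To pass from $i$ to $i+1$, consider
$$\alpha\,e\,(y_ie)^{s+1}\,\beta.$$
By repeated use of (2), its value is $\Psi(\alpha e\beta)$. Each of the $s+1$ copies of $y_i$ has a position whose deletion turns it into $y_{i+1}$. By stability, one of these deletions preserves the value. Perform it, and remove the other $s$ copies using (2). What remains is $\alpha ey_{i+1}e\beta$.

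Each use of (2) had a context of length at most $|\alpha\beta|+sb$, as the induction hypothesis allows. □

*Proof of Theorem 2.* Suppose that $x$ is a harmful $K$-deep position of $u$, with alphabet $A$. Define $z$ and $e$ as in Lemma 5.2. Write $u-x$ for the word with $x$ deleted.

**Reduction to a short periodic word.** Each of the factors $\mu,\nu$ around $x$ contains $z^K$ as a subsequence. *Protect* $x$ and one such subsequence on each side.

While there are more than $2s$ unprotected positions, one of them, $j$, is harmless in both $u$ and $u-x$. Then $x$ is still harmful in $u-j$. Otherwise, the three harmless deletions
$$u\to u-j\to u-j-x\leftarrow u-x$$
would show that $u$ and $u-x$ have the same header, the same default label, and the same labels outside $\{x,j\}$. They would also show that $x$ and $j$ have the default label wherever they occur. This would make $x$ harmless in $u$.

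Replace $u$ by $u-j$ and repeat. At the end $|u|\le2KJ+2s+1$. Each protected $z^K$ consists of $2s+1$ copies of $e^3$, and one of them is not interrupted by an unprotected letter. Hence
$$u=\alpha\,e^3\,y\,e^3\,\beta,\qquad u-x=\alpha\,e^3\,y'\,e^3\,\beta,\qquad y,y'\in A^*.$$

**Header and outer labels.** The header and the default label are $s$-stable functions. By Lemma 5.2, they agree on $u$ and $u-x$.

If we fix a position and everything on one side of it, its label is an $s$-stable function of the word on the other side. All words below have length at most $\ell$, and $N-\ell\ge6sJ^2\ell^2$. So Lemma 5.2 applies to these functions too. It shows that positions in the prefix $\alpha e^2$ and the suffix $e^2\beta$ have the same labels in $u$ and $u-x$.

**Inner labels.** Put $v=eye$, so that $u=\alpha e(eve)e\beta$. Let $i$ be a position of $v$, and consider
$$u^*=\alpha\,e\,(eve)^{s+1}\,e\,\beta.$$
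By Lemma 5.2, $u^*$ and $u$ have the same default label.

Choose any of the $s+1$ copies of $i$. The copies of $eve$ before its own form a word over $A$ lying between two copies of $e$. The same holds for those after its own. By Lemma 5.2, removing both groups does not change the label of the chosen position. Thus every copy of $i$ has the label that $i$ has in $u$. One of these $s+1$ copies is harmless, so this label is the default.

The same argument applies to $ey'e$ in $u-x$. Hence $x$ is harmless, a contradiction. □

### 5.2 The Skeleton

Let $I$ be a nonempty interval of a word, and let $A$ be the set of letters in it. To cut an *arch* from the left is to remove the shortest prefix of the remaining part that contains all of $A$. The last position of this prefix *completes* the arch. Arches from the right are symmetric. An arch without its completing position misses a letter of $A$.

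**Algorithm 2** Computing the skeleton, starting with $I$ equal to the whole word.

1. Find the alphabet $A$ of $I$. If $I$ is empty, return.
2. Try to cut $4K$ arches from the left.
3. If there are fewer than $4K$, *mark* their completing positions. Recurse on the intervals into which these positions divide $I$.
4. Otherwise keep the first $2K$ arches, and cut $2K$ arches from the right. Mark the completing positions of these $4K$ arches, and recurse on the rest of each arch. Call $I$ a *zone* with alphabet $A$. Call the part between its left and right arches its *gap*.

The arches in Step 4 are disjoint, because at least $2K$ further left arches follow the first $2K$. Every unmarked position lies in a gap.

The *skeleton* is the recursion tree together with the letters at the marked positions. A *filling* of the skeleton replaces the contents of each gap by any word over the alphabet of its zone. The following properties are checked in the appendix.

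**Lemma 5.3.** *Put $R=6J(4K)^J$.*

1. *A plan with at most $R$ calls finds the skeleton and its marked elements. In particular, at most $R$ positions are marked.*
2. *Two distinct zones are disjoint, or one lies within a single arch of the other.*
3. *In every filling, each arch of a zone contains exactly the letters of the zone's alphabet.*

By part 3, every gap position of a filling is $K$-deep, as witnessed by the $K$ arches on each side nearest to the gap. Under the hypotheses of Theorem 2, we can therefore empty all gaps by harmless deletions. So the skeleton determines the header, the default label and the labels of marked positions, and all unmarked positions have the default label.

### 5.3 Queries of Fixed Length

A query is defined only on words of length $n$, so we cannot delete letters. Instead, we create a long run and move unwanted elements into it.

Fix a query $F$ and an integer $s\ge2^{8S(F)/n}$. Define $K$ and $N_0$ by (1), and $R$ as in Lemma 5.3.

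**Proposition 5.1.** *If $n\ge16(N_0+R)$, then $F$ gives all unmarked positions of a word the same label. This label and the labels of the marked positions depend only on the skeleton.*

Assume $n\ge16(N_0+R)$. Call $x$ *good* in $D$ if $s(D,x)\le s$. By the choice of $s$, every database has at most $n/8$ elements that are not good.

Suppose that neither way of copying $y$ onto $x$ changes the answer. The databases $D^+_{y\to x}$ and $D^-_{y\to x}$ have the same word, with $x$ and $y$ exchanged. So $x$ and $y$ have the same label. Taking $x$ good shows that all but at most $s$ elements share one label. Call it the *majority label*, and call the other elements *exceptional*.

A *reservoir* is a designated block of at least $n/4$ consecutive positions of the same type.

**Lemma 5.4.** *Let $w=\alpha c^m\beta\in\Sigma^n$, where $c^m$ is a reservoir, and let $i$ be $K$-deep in the word $\alpha$. Then $i$ is not exceptional. Moreover, passing to $(\alpha-i)c^{m+1}\beta$ preserves the majority label, the number of exceptional positions, and the labels on $\alpha-i$ and $\beta$. The symmetric statement holds for $\beta$.*

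*Proof.* Put $N=n-|\beta|-\lfloor n/8\rfloor-1$. Then $N\ge|\alpha|$ and $N\ge n/8-1\ge N_0$.

For $\gamma\in\Sigma^{\le N}$, apply $F$ to $\gamma c^{\,n-|\gamma\beta|}\beta$. This labels the positions of $\gamma$. Take the majority label as the default label. As the header, take the number of exceptional positions together with the labels on $\beta$.

The displayed run has more than $n/8$ elements, so it contains a good element $x$. Copying an element of $\gamma$ onto $x$ deletes it from $\gamma$ and lengthens the run by one. For all but at most $s$ elements of $\gamma$, both ways of doing so preserve the answer. Such an element has the majority label and is harmless. The labelling is therefore $s$-stable, and Theorem 2 applies. □

*Proof of Proposition 5.1.* Fix a word $w$. For each word considered below, its *summary* consists of the majority label, the number of exceptional positions, and the labels of the marked positions inherited from $w$. We transform $w$ into a word that depends only on its skeleton, without changing the summary.

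**Creating a reservoir.** Replace each unmarked position $i$ of $w$ by a block of $m_i\ge0$ copies of its letter, keeping the total length $n$. The result is a filling. Among all such words with the summary of $w$, choose one that maximizes $\sum_i m_i^2$.

List the blocks by non-increasing size, and let block $i$ be the first that contains a good element $x$. It exists because more than $n/8$ positions are unmarked. The earlier blocks hold at most $n/8$ elements.

Copying an element of a later block onto $x$ increases the sum of squares. It must therefore change the summary, and hence the answer. So the later blocks hold at most $s$ elements, and
$$m_i\ge n-n/8-s-R\ge3n/4.$$
This block is a reservoir, and it lies in one gap.

**Moving the reservoir.** Choose a zone contained in no other zone, and a letter $c$ of its alphabet. Make both choices from the skeleton alone. The *left port* is the boundary between the $K$-th and $(K+1)$-st left arches of this zone. The *right port* is symmetric.

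The reservoir lies outside the $2K$ left arches, or outside the $2K$ right arches. Assume the former; the other case is symmetric. A letter $c$ inserted at the left port is then $K$-deep in the part of the word on its side of the reservoir. Use Lemma 5.4 in reverse to insert $\lceil n/4\rceil$ such letters. Each insertion shortens the old reservoir by one, and its length stays at least $n/4$.

**Emptying the gaps.** Now use the run at the left port as the reservoir. Every gap position has a witness to its depth that avoids this run. For the chosen zone, take the inner $K$ arches on each side. For any other zone, this follows from Lemma 5.3(2). Use Lemma 5.4 to empty every gap, including the one holding the old reservoir.

Finally, use the lemma in reverse to build a run of $c$ at the right port. Stop when the two runs have equal length, or the left one is longer by one. The resulting word $w^*$ depends only on the skeleton and has the summary of $w$.

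Both runs of $w^*$ are reservoirs, and every position of either run is $K$-deep on its side of the other. By Lemma 5.4, no unmarked position of $w^*$ is exceptional. The summary determines the number of unmarked exceptional positions, so $w$ has none either. □

*Proof of Proposition 4.3.* Take $s=\lceil2^{8S(F)/n}\rceil$. If $n\ge16(N_0+R)$, then Proposition 5.1 gives $\rho(F)\le R$. Otherwise $\rho(F)\le n+J<16(N_0+R)+J$. In both cases $\rho(F)\le(2s)^{O(J^2)}$. □

This completes the proof of Theorem 1. The calls of the resulting plan depend on $F$ only through $s$, which has the following consequence.

**Corollary 1.** *Let $J$ be fixed and $t\ge1$. In the constant error model, one algorithm asking $O(n(t+\log(1/\delta)))$ questions determines the answers to all queries with $Q_{1/3}(F)\le tn$. With probability at least $1-\delta$, all these answers are correct.*

*Proof.* By Proposition 4.2, a single $s=2^{O(t)}$ serves for all these queries. Use Proposition 4.1 to compute the skeleton if $n\ge16(N_0+R)$, and to list all elements otherwise. □

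## 6. QUERIES WITH A FILTER

Theorem 1 fails when value answers are exact, since the median can then be found with $O(n)$ comparisons. In this section we show that once the crowd evaluates a `WHERE` clause, sensitivity governs the cost even with exact value answers.

Add a type $\bot\notin\Sigma$ for *rejected* elements. A *filtered query* is a labelling on $\Sigma^*$ whose default label is a fixed symbol, *blank*. It is applied to the word of the accepted elements. The answer consists of the header and the labels of all elements, with rejected elements labelled blank. Let $\sigma_m$ be the largest number of harmful positions in a word of length at most $m$.

**Theorem 3.** *In both the constant and the variable error model, a filtered query on $n$ elements can be answered with failure probability $\delta\le1/3$ using*
$$O\Big(J^3n\log\frac{1+\sigma_n}{\delta}\Big)$$
*questions. If $\sigma_{\lfloor n/2\rfloor}\ge1$, then*
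$$\Omega\Big(n\log\frac{\sigma_{\lfloor n/2\rfloor}}{\delta}\Big)$$
*questions are necessary, even if value answers are exact and type answers are wrong with probability exactly $p$.*

Both models only bound errors from above, so both admit the crowd used in the lower bound. For example, returning the top $k\le n$ accepted elements of each group has $\sigma_m=\min(m,kJ)$. For fixed $J$, its cost is $\Theta(n\log(k/\delta))$, however fast the value errors decay.

**Proof of Upper Bound.** Take $s=1+\sigma_n$, and make calls only for types in $\Sigma$. If $n\ge N_0+R$, compute the skeleton of the accepted elements. By Section 5.2, it determines the answer. Otherwise list all accepted elements. Either plan has $(2s)^{O(J^2)}$ calls, and Proposition 4.1 applies. □

**Proof of Lower Bound.** Let $w$ have length at most $n/2$ and $\sigma=\sigma_{\lfloor n/2\rfloor}$ harmful positions.

*Dependence on $\delta$.* Let $i$ be harmful. Take a database whose accepted word is $w-i$, and whose rejected elements all have values at the place of $i$. Giving any one rejected element the type $w_i$ changes the answer and affects no value question. Inequality (3) in the appendix applies to each of these at least $n/2$ elements. This gives $\Omega(n\log(1/\delta))$.

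*Dependence on $\sigma$.* By the previous bound, we may assume that $\sigma$ exceeds a large constant. Let $t=\Theta(\log\sigma)$ be the largest integer with $2^t\lceil450\lambda^t\rceil\le\sigma$. Divide $(0,1)$ into $2^t$ equal *cells*.

Give the elements of $w$ fixed non-dyadic values in the right order, so that each cell holds at least $450\lambda^t$ harmful elements. Make the remaining elements rejected, with independent uniform values in $(0,1)$. The correct answer does not depend on these random values.

Take an algorithm of expected cost at most $Q$ that starts with a random renaming. Simulate its value questions by reading binary digits of the values, remembering the prefix read for each element. To compare two elements, repeat the following step while one prefix extends the other: read the next digit of the shorter prefix, or of both if they have equal length. Such a step touches the elements whose digits it reads. Each type question is also a step.

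A step that reads a digit of a rejected element ends the comparison with conditional probability $1/2$. So each question causes at most four touches of rejected elements in expectation. Hence
$$\sum_{x\text{ rejected}}\mathbb E\,T(x)\le4Q.$$

Fix a rejected element $x$, and let $P$ be the environment conditioned on the cell of $x$. Let $y_1,\dots,y_k$ be the harmful elements in that cell. Obtain $P_j$ by making $y_j$ rejected and redrawing its value uniformly within the cell. This changes the correct answer.

The first $t$ digits of $y_j$ are unchanged. Among the first $t$ steps touching it, only type questions are therefore affected, and $P_j$ is a $(y_j,t)$-variant of $P$. Under $P_j$, the elements $x$ and $y_j$ are exchangeable. Lemma 4.2 with $P'_j=P_j$ gives $P[T(x)\ge t]\ge1/15$.

This holds for every cell and every rejected $x$. Thus $4Q\ge(n/2)(t/15)$, and $Q=\Omega(n\log\sigma)$. □

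### 6.1 The Boolean Queries of Linear Cost

A language $L\subseteq\Sigma^*$ defines a filtered query whose header is membership in $L$ and whose labels are all blank. Let $\mathrm{FO}^2[<]$ be first-order logic on words, with letter predicates, the order relation and two reusable variables.

**Theorem 4.** *Fix $\Sigma$ and any language $L\subseteq\Sigma^*$, and let $\delta=1/3$. In either error model, the filtered query defined by $L$ has cost $O(n)$ if and only if $L$ is definable in $\mathrm{FO}^2[<]$. If $L$ is regular and not so definable, its cost is $\Theta(n\log n)$. The constants may depend on $L$.*

We use two known facts [17, 19]; see also the survey [5].

- A language is definable in $\mathrm{FO}^2[<]$ exactly when its syntactic monoid is finite and satisfies $(xyz)^\omega y(xyz)^\omega=(xyz)^\omega$, where $\omega$ denotes the idempotent power.
- Every such language is a finite union of *monomials* $A_0^*a_1A_1^*\cdots a_rA_r^*$, with $a_i\in\Sigma$ and $A_i\subseteq\Sigma$.

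*Proof.* By Theorem 3, the cost is $O(n)$ exactly when the sequence $\sigma_m$ is bounded.

If $L$ is definable, then both $L$ and its complement are finite unions of monomials. A word stays in its monomial when a letter other than the $r$ distinguished ones is deleted. So $\sigma_m$ is bounded.

Conversely, suppose $\sigma_m\le s$ for all $m$. By Theorem 2, deleting a $K$-deep letter never changes membership, in any context. Every word is therefore syntactically equivalent to its subword of marked letters, which has length at most $R$. So the syntactic monoid is finite. For $m\ge K$, the middle $y$ of $(xyz)^my(xyz)^m$ can be removed by deleting $K$-deep letters. This gives the identity.

Finally, let $L$ be regular and not definable. There are words $\alpha,\beta,x,y,z$ and an integer $\omega\geq 1$ such that, for every positive multiple $m$ of $\omega$, exactly one of
$$\alpha(xyz)^my(xyz)^m\beta\qquad\text{and}\qquad\alpha(xyz)^{2m}\beta$$
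is in $L$. Deleting the middle $y$ letter by letter exhibits a harmful $m$-deep position in a word of length $O(m)$.

Choose $m=\Theta(n)$ so that this length is at most $\lfloor n/2\rfloor$, and take $s=\sigma_{\lfloor n/2\rfloor}$. Theorem 2 forces $K>m$ or $N_0>\lfloor n/2\rfloor$. In either case $s\ge n^{\Omega(1)}$. Since also $\sigma_n\le n$, Theorem 3 gives cost $\Theta(n\log n)$. □

## 7. CONCLUSIONS

For a fixed number of types and a constant error rate, the sensitivity of a query determines its crowd cost up to a constant factor. This cost is attained by computing a skeleton with per-group max and min operations. For Boolean queries with a filter, linear cost coincides with definability in two-variable logic.

Several questions remain. We do not know the best dependence on $J$ in Theorem 1. For queries without a filter, a characterization under variable errors would have to cover exact comparisons as a limiting case. Our structure theorem also uses that the query is defined on all words. It is therefore open how the cost behaves under promises such as the correlation between types and values studied in [4].

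## APPENDIX

## A. OMITTED PROOFS

### A.1 Proof of Lemma 4.3

Call $x$ *pivotal* in $D$ if some change of its profile alone changes the answer. We use the standard change-of-measure bound. Only questions touching $x$ contribute to the relative entropy between the runs on the two databases, and each contributes at most $(1-2p)\ln\lambda$. The chain rule and the data processing inequality give
$$\mathbb E_D T(x)\cdot(1-2p)\ln\lambda\ \ge\ (1-2\delta)\ln\frac{1-\delta}{\delta}=\Omega\Big(\log\frac1\delta\Big).\tag{3}$$
It remains to find a database with at least $n/2$ pivotal elements.

Any two databases are connected by changes of single profiles. Since $F$ is non-trivial, there are databases $D,D'$ with different answers that differ only at one element $y$. Let $\xi$ and $\xi'$ be its two profiles. We may assume that their values differ.

For $x\ne y$, obtain $D_x$ from $D$ by giving $x$ the profile $\xi'$. Obtain $D'_x$ from $D'$ by giving $x$ the profile $\xi$. Then $D_x$ and $D'_x$ differ by exchanging the names $x$ and $y$.

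If $x$ is pivotal in neither $D$ nor $D'$, it follows that $F(D)$ and $F(D')$ differ by exchanging the labels of $x$ and $y$. They then differ exactly on $\{x,y\}$, which can happen for at most one $x$. So at least $n-2$ elements other than $y$ are pivotal in $D$ or in $D'$, and $y$ is pivotal in both. One of the two databases has at least $n/2$ pivotal elements. □

### A.2 Proof of Lemma 5.3

*Part 1.* Every interval processed is bounded by marked elements or sentinels. Its alphabet is found with $J$ calls, by asking for the first occurrence of each type after its left boundary. An attempt to cut an arch takes at most $J$ calls: find the next occurrence of each letter of $A$, and take the farthest. In particular, every marked element is returned by a call.

A nonempty interval has at most $4K$ children, all with smaller alphabets. So there are at most $2(4K)^{J-1}$ nonempty intervals. Each makes at most $6K$ attempts to cut an arch, and determines the alphabets of at most $4K$ children. The number of calls is at most
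$$J+10KJ\cdot2(4K)^{J-1}\le R.$$

*Part 2.* The children of an interval are disjoint, and the children of a zone lie within its arches.

*Part 3.* Every letter of a processed interval occurs at a marked position of that interval. This follows by induction on the alphabet size. The first arch contains all the letters, its completing position is marked, and the rest of it is processed recursively.

For the same reason, each arch of a zone with alphabet $A$ contains every letter of $A$ at a marked position. Any gap inside the arch is filled from a subset of $A$. □
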